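# Lifted samplers attain the conductance bound, one function at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted sampler is obtained from a Metropolis–Hastings algorithm by dividing the proposals into two directions and following one of them until a rejection occurs. Gagnon and Maire showed that no choice of directions can do much harm. We ask how much the best choice can gain for a given function, on a state-space that need not have any order. Let $\Phi$ be the conductance of the Metropolis–Hastings algorithm and $\rho_*$ its largest rejection probability. For every square-integrable function, we construct directions for which the standardized variance of the estimator is at most a universal constant times $1/\Phi+\rho_*/\Phi^2$, at every run length. Both terms are needed. For a reversible proposal, the $1/\Phi^2$ of Cheeger's inequality thus becomes $1/\Phi$. In that case, one direction variable also reproduces, for each function, the time-scale of any lift with any amount of memory. An example shows that directions which are optimal for one function may be unable to gain anything on a second one.

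## 1 Introduction

In Markov chain Monte Carlo (MCMC), lifting attaches a direction $\nu\in\{-1,+1\}$ to the state of a Metropolis–Hastings (MH) algorithm. Proposals are made in the current direction, which is reversed upon rejection (Gustafson, 1998; Diaconis et al., 2000; Turitsyn et al., 2011). The standard example is the uniform distribution on $\{1,\ldots,n\}$, where the directions are "up" and "down". To estimate the mean, the nearest-neighbour MH algorithm needs about $n^2$ iterations and its lifted version about $n$. The conductance $\Phi$ of the MH algorithm is of order $1/n$ here, so lifting replaces $1/\Phi^2$ by $1/\Phi$.

In applications, the directions come from a total or partial order (Gagnon and Maire, 2024a). The framework of Gagnon and Maire (2024b) makes them a free parameter: any consistent splitting of the proposals is allowed. That paper proves that every splitting keeps the asymptotic variances essentially within a factor 2 of those of MH. It also observes that different splittings can behave very differently, and asks whether an optimal one exists. This suggests a quantitative question. *Given an arbitrary MH algorithm and a function whose expectation is wanted, can the directions always be chosen so as to reproduce the gain of the standard example?*

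The closest general result is due to Chen et al. (1999), for finite state-spaces and a much wider notion of lift. No lift mixes in fewer than about $1/\Phi$ steps, and some lift achieves this up to a logarithmic factor that grows with the state-space. That lift remembers a whole path of a multicommodity flow. Apers et al. (2017) and Ramanan and Smith (2018) extend the lower bounds. On continuous spaces, speed-ups have been proved under geometric assumptions, using a full velocity vector (Eberle and Lörler, 2024; Dubail, 2026). Duncan et al. (2016) adapt a non-reversible drift to a given function for Gaussian diffusions. For samplers with a single direction variable, the general results that we know only compare them with a reversible sampler (Andrieu and Livingstone, 2021). Barboni et al. (2026) point to two possible weaknesses of such samplers: their momentum is one-dimensional, and every rejection reverses it.

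Our main contribution is to answer the question on general state-spaces. For every square-integrable $f$, there are directions such that
$$
\sup_{N\ge1}\;N\,\mathrm{Var}\Big[\frac1N\sum_{k=1}^Nf(X_k)\Big]\le C\Big(\frac1\Phi+\frac{\rho_*}{\Phi^2}\Big)\mathrm{Var}_\pi(f),
$$
where $C$ is universal and $\rho_*$ is the largest rejection probability of the MH algorithm (Theorem 1). There is no logarithmic factor and no geometric assumption. When the proposal has no atoms, the directions are ordinary directional neighbourhoods. Otherwise, a proposal receives its direction from a biased coin. The second term vanishes for reversible proposals, such as random-scan Gibbs or hit-and-run kernels. Theorem 2 makes no assumption on $\Phi$: it compares the lifted sampler directly with any stationary process that uses the moves of the MH algorithm.

These results concern one function at a time, whereas a mixing time controls all functions together. We show that this restriction and the rejection term are both unavoidable, which gives a precise form to the two weaknesses above.

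The idea is that reversals alternate: the numbers of switches from $+1$ to $-1$ and from $-1$ to $+1$ differ by at most one. If $f(x)$ is proportional to the difference between the two switching probabilities at $x$, its partial sums inherit this cancellation. For bounded $f$, such directions come from a max-flow min-cut argument. For square-integrable $f$, they come from a nonlinear Poisson equation.

Section 2 contains the definitions, the construction and the theorems. Section 3 gives two examples and Section 4 concludes. Technical proofs and lower bounds are in the appendices.

## 2 Directions and conductance: A general construction and comparison

### 2.1 Generalized MH algorithm

Let $\pi$ be a probability distribution, not a point mass, on a standard Borel space $\mathcal X$, and let $Q$ be a proposal kernel. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. Let $\mu(dx,dy)=\pi(dx)Q(x,dy)$ and let $\mu^T$ be its transpose. By Tierney (1998), these measures are equivalent on a symmetric set $R$, where we put $r=d\mu^T/d\mu$, and mutually singular outside it.

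The accepted moves of the MH kernel $P_{\rm MH}$ are described by
$$
A(x,dy)=\mathbf 1_R(x,y)\,(1\wedge r(x,y))\,Q(x,dy),\qquad m(dx,dy)=\pi(dx)A(x,dy).
$$
The measure $m=\mu\wedge\mu^T$ is symmetric. The rejection probability is $\rho(x)=1-A(x,\mathcal X)$, with essential supremum $\rho_*$ and mean $\bar\rho=\pi\rho$. If $Q$ is $\pi$-reversible, then $\rho_*=0$ and $P_{\rm MH}=Q$. We allow $Q(x,\{x\})>0$.

The conductance is
$$
\Phi=\inf_{0<\pi(S)<1}\frac{m(S\times S^c)}{\pi(S)\pi(S^c)}.
$$
Cheeger's inequality (Lawler and Sokal, 1988) states that the right spectral gap $\gamma$ of $P_{\rm MH}$ satisfies $\Phi^2/8\le\gamma\le\Phi$.

For bounded $w$, let $D(w)=\int|w(x)-w(y)|\,m(dx,dy)$. Integrating the definition of $\Phi$ over the level sets of $w$ gives
$$
D(w)\ge\Phi\iint|w(x)-w(y)|\,\pi(dx)\pi(dy).\tag{1}
$$
We will also use the elementary inequality
$$
(a-b)^2\le2\,\big|\,a|a|-b|b|\,\big|,\qquad a,b\in\mathbb R.\tag{2}
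$$

### 2.2 Lifted samplers with a direction field

A *direction field* is a measurable function $\sigma:\mathcal X^2\to[-1,1]$ with $\sigma(y,x)=-\sigma(x,y)$. A proposal $y$ from $x$ is labelled $\nu$ with probability $(1+\nu\sigma(x,y))/2$. The *imbalance* at $x$ is $s(x)=\int\sigma(x,y)Q(x,dy)$.

From $(x,\nu)$, the lifted sampler draws $y$ from
$$
Q_\nu(x,dy)=\frac{1+\nu\sigma(x,y)}{1+\nu s(x)}\,Q(x,dy)
$$
and moves to $(y,\nu)$ with probability
$$
\mathbf 1_R(x,y)\Big(1\wedge r(x,y)\frac{1+\nu s(x)}{1-\nu s(y)}\Big).
$$
Otherwise it moves to $(x,-\nu)$. A step in which a denominator vanishes counts as a rejection.

We call $\sigma$ *deterministic* if $|\sigma|=1$ off the diagonal. If also $Q(x,\{x\})=0$, this is the sampler of Gagnon and Maire (2024b) with directional neighbourhoods $\mathrm N_\nu(x)=\{y:\sigma(x,y)=\nu\}$. The only difference is that they exclude vanishing denominators by assumption. Intermediate values of $\sigma$ give a partial bias, as in Sakai and Hukushima (2016). For $\sigma=0$, the first component is the MH chain.

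Let $T_\nu(x,dy)$ be the kernel of accepted moves and $J_\nu(dx,dy)=\pi(dx)T_\nu(x,dy)$. Then
$$
J_\nu=(1+\nu\sigma)\Big(\frac{\mu}{1+\nu s(x)}\wedge\frac{\mu^T}{1-\nu s(y)}\Big)\tag{3}
$$
where both denominators are positive, and $J_\nu=0$ elsewhere. Hence $J_\nu^T=J_{-\nu}$. This is the skewed detailed balance, and it makes $\pi\otimes\mathcal U\{-1,+1\}$ invariant.

Where a denominator vanishes, $1+\nu\sigma=0$ $m$-almost everywhere. Thus (3) gives
$$
J_\nu\ge(1+\nu\sigma)\,\theta\,m,\qquad\theta(x,y):=\frac1{1+\max\{|s(x)|,|s(y)|\}}\in[\tfrac12,1].\tag{4}
$$
In particular, the symmetric measure $J:=J_{+1}+J_{-1}$ satisfies $J\ge m$. This is the Peskun-type ordering of Gagnon and Maire (2024b).

For the stationary lifted chain $Z_k=(X_k,\nu_k)$ and $f\in L^2(\pi)$, define
$$
V(f,\sigma)=\sup_{N\ge1}\frac1N\mathrm{Var}\Big[\sum_{k=1}^Nf(X_k)\Big].
$$
This bounds the asymptotic variance $\mathrm{var}(f,\sigma)$ whenever the latter exists, and $V(\cdot,\sigma)^{1/2}$ is a seminorm. For the MH algorithm, the spectral theorem shows that $\sup_fV(f,0)/\mathrm{Var}_\pi(f)$ lies between $1/\gamma$ and $2/\gamma$. The following crude bound will absorb approximation errors.

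**Lemma 1.** *If $\Phi>0$, then $V(f,\sigma)\le128\,\mathrm{Var}_\pi(f)/\Phi^2$ for every direction field $\sigma$ and every $f\in L^2(\pi)$.*

Lemmas 1–3 and Proposition 1 are proved in Appendix A.

### 2.3 Directions adapted to a function

We first identify functions that a given direction field estimates well. For bounded measurable $h\ge0$, let
$$
f_{\sigma,h}(x)=\int\sigma(x,y)\,(h(x)+h(y))\,A(x,dy).
$$

**Proposition 1.** *For every direction field $\sigma$ and every bounded $h\ge0$,*
$$
V(f_{\sigma,h},\sigma)\le300\,\big[D(h^2)+\pi(h\,|f_{\sigma,h}|)+\pi(\rho h^2)\big].
$$

In our applications, $f_{\sigma,h}$ is of order 1 and $h$ is of order $1/\Phi$. The point is that the bound contains no term $\pi(h^2)$ without the factor $\rho$.

We next look for $\sigma$ and $h$ such that $f_{\sigma,h}$ is close to a prescribed function. Fix $L\ge1$ and define an antisymmetric function $F$ on $\mathbb R^2$ by
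$$
F(a,b)=-F(b,a)=\min\{L(a-b),\;a_++b_-\}\qquad\text{for }a\ge b,
$$
where $a_+$ and $b_-$ are the positive and negative parts.

**Lemma 2.** *Let $f$ be bounded with $\pi f=0$. There is a bounded $u$ with $\pi u=0$ such that*
$$
\frac{u(x)}L+\int F(u(x),u(y))\,A(x,dy)=f(x),\qquad x\in\mathcal X,\tag{5}
$$
*and*
$$
D(u|u|)+\frac2L\|u\|^2\le4\langle f,u\rangle.\tag{6}
$$

The function $F$ is a monotone flux in the sense of Crandall and Majda (1980). For large $L$, the operator in (5) is a nonlocal analogue of $-\mathrm{div}(|u|\nabla u/|\nabla u|)$, which appears in Andreu et al. (2007).

Call $Q$ *atomless* if no $Q(x,\cdot)$ has an atom. For such proposals the coin can be removed, by an approximate purification in the spirit of Dvoretzky et al. (1951).

**Lemma 3.** *Let $Q$ be atomless. For every direction field $\sigma$, bounded $h\ge0$ and $\eta>0$, there is a deterministic direction field $\sigma'$ with $\|f_{\sigma',h}-f_{\sigma,h}\|\le\eta$.*

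**Proposition 2.** *Let $f$ be bounded with $\pi f=0$ and $\|f\|=1$. Let $u$ be as in Lemma 2 and let $\eta\in(0,1]$. There are a direction field $\sigma$ and a function $g$ such that*
$$
\|f-g\|\le\|u\|/L+\eta,\qquad V(g,\sigma)\le7200\,\|u\|+1200\,\rho_*\|u\|^2.
$$
*One can take $|\sigma|\le1/2$. If $Q$ is atomless, one can instead take $\sigma$ deterministic.*

*Proof.* Put
$$
h=2|u|,\qquad\sigma_0(x,y)=\frac{F(u(x),u(y))}{h(x)+h(y)},
$$
with $0/0=0$. Since $|F(a,b)|\le|a|+|b|$, we have $|\sigma_0|\le1/2$. By (5), $f_{\sigma_0,h}=f-u/L$. Let $\sigma$ be either $\sigma_0$ or the deterministic field obtained from it by Lemma 3, and let $g=f_{\sigma,h}$. The first inequality follows.

By (6), $\|u\|/L\le2$ and $D(u|u|)\le4\|u\|$. Therefore $\|g\|\le4$ and
$$
D(h^2)\le4D(u|u|)\le16\|u\|,\qquad\pi(h|g|)\le8\|u\|,\qquad\pi(\rho h^2)\le4\rho_*\|u\|^2.
$$
Proposition 1 gives the second inequality. ∎

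### 2.4 The comparison

Below, $C$ is a universal constant. We have not tried to optimize it, and $C=10^5$ suffices in both theorems.

**Theorem 1.** *Suppose that $\Phi>0$.*

*(a) For every $f\in L^2(\pi)$, there is a direction field $\sigma$ such that*
$$
V(f,\sigma)\le C\Big(\frac1\Phi+\frac{\rho_*}{\Phi^2}\Big)\mathrm{Var}_\pi(f).
$$

*(b) For every bounded $f$, there is a direction field $\sigma$ such that*
$$
V(f,\sigma)\le C\Big(\frac1\Phi+\frac{\bar\rho}{\Phi^2}\Big)\|f-\pi f\|_\infty^2.
$$

*In both parts one can take $|\sigma|\le1/2$. If $Q$ is atomless, one can instead take $\sigma$ deterministic.*

*Proof.* (a) We may assume that $\pi f=0$ and $\|f\|=1$. Suppose first that $f$ is bounded, and let $u$ be as in Lemma 2. Using $\pi u=0$, then (2), (1) and (6),
$$
\Phi\|u\|^2=\frac\Phi2\iint(u(x)-u(y))^2\pi(dx)\pi(dy)\le D(u|u|)\le4\|u\|.
$$
So $\|u\|\le4/\Phi$, whatever the value of $L$. Proposition 2 and Lemma 1 give
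$$
V(g,\sigma)\le28800\Big(\frac1\Phi+\frac{\rho_*}{\Phi^2}\Big),\qquad V(f-g,\sigma)\le\frac{128}{\Phi^2}\Big(\frac4{L\Phi}+\eta\Big)^2.
$$
The last bound is arbitrarily small for large $L$ and small $\eta$, and the triangle inequality for $V^{1/2}$ proves the claim.

A general $f$ is a limit in $L^2(\pi)$ of bounded centred functions of norm 1. Lemma 1 controls the approximation error uniformly in $\sigma$, which completes the proof of (a).

(b) Assume that $\pi f=0$ and $|f|\le1$. By (1), every bounded $w$ satisfies
$$
|\langle f,w\rangle|=\Big|\iint f(x)(w(x)-w(y))\,\pi(dx)\pi(dy)\Big|\le D(w)/\Phi.
$$
We use the duality form of the max-flow min-cut theorem, as in Strang (1983). By the Hahn–Banach theorem in $L^1(m)$, there is $\chi$ with $|\chi|\le1/\Phi$ such that
$$
\langle f,w\rangle=\int\chi(x,y)(w(x)-w(y))\,dm\qquad\text{for all bounded }w.
$$
Since $m$ is symmetric, we may replace $\chi$ by its antisymmetric part. Then $f(x)=2\int\chi(x,y)A(x,dy)$ almost everywhere. In other words, $f=f_{\sigma,h}$ with $h\equiv2/\Phi$ and $\sigma=\Phi\chi/2$.

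Proposition 1 gives $V(f,\sigma)\le300(2/\Phi+4\bar\rho/\Phi^2)$. For atomless $Q$, take $\sigma'$ from Lemma 3 with $\eta$ small. Then apply Proposition 1 to $f_{\sigma',h}$ and Lemma 1 to $f-f_{\sigma',h}$. ∎

The conductance may be zero, or determined by a bottleneck that is irrelevant to $f$. Our second result covers these cases. For $M\ge1$, call a stationary process $\{Y_k\}$ with marginal $\pi$ *$M$-dominated* if the law of $(Y_0,Y_1)$ is at most $Mm$ off the diagonal. The process need not be Markov. The projection of any lift of $P_{\rm MH}$ in the sense of Chen et al. (1999) is 1-dominated, however large its memory. By (3), the first component of a lifted sampler with $|\sigma|\le1/2$ is 2-dominated.

**Theorem 2.** *Let $f\in L^2(\pi)$ and $\delta\in(0,1]$. Suppose that, for some integer $t\ge1$, an $M$-dominated process satisfies*
$$
\mathrm{Var}\Big[\frac1t\sum_{k=1}^tf(Y_k)\Big]\le\delta^2\,\mathrm{Var}_\pi(f).
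$$
*Put $\tau=Mt/\delta$. Then there is a direction field such that, for all $N\ge1$,*
$$
\mathrm{Var}\Big[\frac1N\sum_{k=1}^Nf(X_k)\Big]\le C\Big(\delta^2+\frac{\tau+\rho_*\tau^2}N\Big)\mathrm{Var}_\pi(f).
$$
*One can take $|\sigma|\le1/2$. If $Q$ is atomless, one can instead take $\sigma$ deterministic.*

*Proof.* Assume that $\pi f=0$ and $\|f\|=1$. Choose a bounded centred $f'$ of norm 1 with $\|f-f'\|\le\delta$. The average $\bar f'=t^{-1}\sum_{k=1}^tf'(Y_k)$ has $L^2$ norm at most $2\delta$.

Apply Lemma 2 to $f'$ with $L=Mt/\delta^2$, and write $D=D(u|u|)$. By (2), telescoping and domination, $\mathbb E(u(Y_k)-u(Y_0))^2\le2kMD$. Hence, by stationarity,
$$
\langle f',u\rangle=\mathbb E[u(Y_0)\bar f']+\frac1t\sum_{k=1}^t\mathbb E\big[f'(Y_k)(u(Y_k)-u(Y_0))\big]\le2\delta\|u\|+\sqrt{2tMD}.
$$
Inserting this in (6),
$$
D+\frac2L\|u\|^2\le8\delta\|u\|+4\sqrt{2tMD}\le\frac1L\|u\|^2+16\delta^2L+D+8tM.
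$$
Thus $\|u\|^2\le24LMt=24\tau^2$. It follows that $\|u\|\le5\tau$ and $\|u\|/L\le5\delta$.

Proposition 2 with $\eta=\delta$ now gives $\sigma$ and $g$ such that $\|f-g\|\le7\delta$ and $V(g,\sigma)\le36000(\tau+\rho_*\tau^2)$. The variance to be bounded is at most $2\|f-g\|^2+2V(g,\sigma)/N$. ∎

Four remarks are in order. First, Theorem 1 gives a two-sided description of the conductance. For every $\pi$-reversible $Q$ with $\Phi>0$, it combines with Appendix B to give
$$
\frac1{8\Phi}\le\sup_f\;\inf_{|\sigma|\le1/2}\;\frac{V(f,\sigma)}{\mathrm{Var}_\pi(f)}\le\frac C\Phi.\tag{7}
$$
The corresponding quantity without lifting is of order $1/\gamma$. The improvement of the worst case is therefore of order $\Phi/\gamma$, which is exactly the slack in the easy half of Cheeger's inequality.

Second, when $\rho_*=0$, Theorem 2 says that a relative error $\delta$ reached in $t$ steps with arbitrary memory is reached, up to a constant, in $Mt/\delta^3$ steps with one direction variable. At a fixed accuracy, further memory does not change the time-scale for a single function.

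Third, the proof of the factor-2 guarantee of Gagnon and Maire (2024b) applies to our samplers, because $J\ge m$. Adapting the directions to $f$ therefore does little harm to other functions. For reversible $Q$, the field $\sigma=\Phi\chi/2$ in part (b) has $s=\Phi f/4$, so by (4) the factor 2 becomes $1+\Phi/4$.

Finally, the rejection term is needed and the directions must depend on $f$. Appendix C gives a family with $\Phi\asymp1/n$ and rejection probability $\varepsilon\in[1/n,1/2]$, and two functions whose optimal variances are of order $\varepsilon n^2$. Directions that attain this order for one function leave the other at the MH order $n^2$. In particular, the optimal choice of directions asked about by Gagnon and Maire (2024b) need not exist if it must serve all functions, even up to a constant factor.

## 3 Illustration: The case of log-concave targets

In this section, $c$ and $C'$ denote positive universal constants.

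### 3.1 Example 1: Hit-and-run

Let $\pi$ be uniform on the interior of a convex body in $\mathbb R^d$ that contains a unit ball and has diameter $\ell$. Let $Q$ be the hit-and-run kernel. It is reversible and atomless, and $\Phi\ge c/(d\ell)$ by Lovász and Vempala (2006). Cheeger's inequality bounds its standardized variances by $C'd^2\ell^2$.

By Theorem 1, every $f\in L^2(\pi)$ admits deterministic directional neighbourhoods with
$$
V(f,\sigma)\le C'\,d\ell\;\mathrm{Var}_\pi(f).
$$

### 3.2 Example 2: Random walk Metropolis

Let $\pi\propto e^{-U}$ on $\mathbb R^d$ with $K^{-1}I\preceq\nabla^2U\preceq I$. Let $P$ be the random walk Metropolis kernel with $\mathcal N(0,I/d)$ increments. Andrieu et al. (2024) show that its conductance is at least $c/\sqrt{Kd}$ and its spectral gap at most $C'/d$. Its worst standardized variance is thus of order between $d$ and $Kd$.

If we lift the Gaussian proposal, the rejection term prevents Theorem 1 from giving an improvement. But we may take the whole Metropolis step as the proposal, $Q=P$. This leaves $\Phi$ unchanged and gives $\rho_*=0$. Every $f\in L^2(\pi)$ then admits a direction field with
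$$
V(f,\sigma)\le C'\sqrt{Kd}\;\mathrm{Var}_\pi(f).
$$
The same device removes the rejection term for any MH algorithm.

## 4 Conclusion

The passage from $1/\Phi^2$ to $1/\Phi$ in the standard example does not depend on the order of the integers. It is available for every reversible kernel and every square-integrable function, with a single direction variable and a universal constant.

Our results are existence results, and they count iterations. The directions are defined through equation (5) or a flow problem, both of which involve the centred function, and running the sampler requires the imbalance $s$. We do not claim that these are cheap to compute. Whether useful approximations can be learned during a run remains open. By Proposition 1 and Lemma 1, it would be enough to find $\sigma$ and a slowly varying $h$ for which $f_{\sigma,h}$ is close to $f-\pi f$.

## Appendix A: Proofs

We start with an auxiliary lemma, based on the forward–backward martingale decomposition of Lyons and Zheng (1988) and Wu (1999). The remaining proofs follow the order of the text.

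**Lemma 4.** *Fix a direction field $\sigma$.*

*(a) Let $\xi\in L^2(J)$ be antisymmetric and let $\phi(x)=\int\xi(x,y)\,(T_{+1}+T_{-1})(x,dy)$. Then $V(\phi,\sigma)\le8\int\xi^2dJ$.*

*(b) Let $h\ge0$ be bounded and let $\psi(x)=\int(h(x)+h(y))\,(T_{+1}-T_{-1})(x,dy)$. Then $V(\psi,\sigma)\le32\Delta$, where $\Delta=\mathbb E\,|\nu_1h(X_1)^2-\nu_0h(X_0)^2|$.*

*Proof.* Since $J_\nu^T=J_{-\nu}$, the time-reversed chain goes from $(x,\nu)$ to $(y,\nu)$ according to $T_{-\nu}(x,dy)$, and to $(x,-\nu)$ otherwise.

Let $G_k=G(Z_k,Z_{k+1})$ be square-integrable. The variables $G_k-\mathbb E[G_k|Z_k]$ are martingale differences. The variables $G_{k-1}-\mathbb E[G_{k-1}|Z_k]$ are martingale differences in reversed time. Therefore, for either sign,
$$
\Big\|\sum_{k=1}^N\mathbb E[G_k\pm G_{k-1}\,|\,Z_k]\Big\|_2\le\Big\|\sum_{k=1}^N(G_k\pm G_{k-1})\Big\|_2+2\sqrt N\,\|G_0\|_2.\tag{8}
$$

(a) Take $G_k=\xi(X_k,X_{k+1})$, which vanishes at a rejection. Then $\mathbb E[G_k-G_{k-1}|Z_k]=\phi(X_k)$ and $\|G_0\|_2^2=\frac12\int\xi^2dJ$. With the minus sign, the sum on the right of (8) equals $G_N-G_0$. The right-hand side is thus at most $4\sqrt N\|G_0\|_2$.

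(b) Take $U_k=\nu_kh(X_k)$ and $G_k=U_{k+1}-U_k$. We have
$$
\mathbb E[U_{k\pm1}\,|\,Z_k=(x,\nu)]=\nu\int(h(x)+h(y))\,T_{\pm\nu}(x,dy)-\nu h(x).
$$
Hence $\mathbb E[G_k+G_{k-1}|Z_k]=\psi(X_k)$. By (2) and telescoping, $\mathbb E(U_k-U_0)^2\le2k\Delta$. With the plus sign, the sum on the right of (8) equals $(U_{N+1}-U_1)+(U_N-U_0)$. The right-hand side is thus at most $4\sqrt{2N\Delta}$. ∎

**Proof of Lemma 1.** Assume that $\pi f=0$, and let $g=(I-P_{\rm MH})^{-1}f$. Then $f(x)=\int(g(x)-g(y))A(x,dy)$, and Cheeger's inequality gives
$$
\int(g(x)-g(y))^2dm=2\langle f,g\rangle\le16\|f\|^2/\Phi^2.
$$
Apply Lemma 4(a) to $\xi=(g(x)-g(y))\,dm/dJ$, using a symmetric version of the density. Then $\phi=f$. Since $m\le J$, we also have $\int\xi^2dJ\le16\|f\|^2/\Phi^2$. ∎

**Proof of Proposition 1.** We compare $2f_{\sigma,h}$ with the function $\psi$ of Lemma 4(b). By (4), the measures $J'_\nu=J_\nu-(1+\nu\sigma)\theta m$ are non-negative. Their sum $J'=J-2\theta m$ is symmetric. Define
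$$
\kappa(x)=1-\tfrac12(T_{+1}+T_{-1})(x,\mathcal X),\qquad e(x)=\rho(x)+\int(1-\theta(x,y))A(x,dy).
$$
Here $\kappa(x)$ is the probability of a reversal given $X_0=x$. Taking the first marginal of $J=2\theta m+J'$ gives
$$
\kappa(x)\pi(dx)+\tfrac12J'(dx,\mathcal X)=e(x)\pi(dx).\tag{9}
$$
Put $W=D(h^2)+2\pi(eh^2)$.

*Step 1: the variance of $\psi$.* Separating accepted moves from reversals, and using the symmetry of $J'$ and (9),
$$
\begin{aligned}
\Delta&=\tfrac12\int|h(x)^2-h(y)^2|\,dJ+2\pi(\kappa h^2)\\
&\le D(h^2)+\int h(x)^2dJ'+2\pi(\kappa h^2)=W.
\end{aligned}
$$
So $V(\psi,\sigma)\le32W$.

*Step 2: the variance of $\psi-2f_{\sigma,h}$.* Consider the antisymmetric signed measure
$$
\zeta=J_{+1}-J_{-1}-2\sigma m=J'_{+1}-J'_{-1}-2(1-\theta)\sigma m.
$$
Since $\theta\ge1/2$, we have $|\zeta|\le J'+2(1-\theta)m\le J$. The measure in the middle is symmetric, and by (9) its first marginal is at most $4e(x)\pi(dx)$.

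Apply Lemma 4(a) to $\xi=(h(x)+h(y))\,d\zeta/dJ$, using an antisymmetric version of the density. Then $\phi=\psi-2f_{\sigma,h}$ and
$$
\int\xi^2dJ\le\int(h(x)+h(y))^2\,d|\zeta|\le16\pi(eh^2)\le8W.
$$
So $V(\psi-2f_{\sigma,h},\sigma)\le64W$. Together with Step 1, this gives
$$
V(f_{\sigma,h},\sigma)\le\tfrac14(\sqrt{32}+8)^2\,W\le47W.
$$

*Step 3: a bound on $W$.* We have $1-\theta\le|s(x)|+|s(y)|$ and $h(x)^2|s(y)|\le h(y)^2|s(y)|+|h(x)^2-h(y)^2|$. Hence
$$
\pi(eh^2)\le\pi(\rho h^2)+2\pi(|s|h^2)+D(h^2).
$$
Next, $|s(x)|\le\rho(x)+|\int\sigma(x,y)A(x,dy)|$, and
$$
2h(x)\int\sigma(x,y)A(x,dy)=f_{\sigma,h}(x)+\int\sigma(x,y)(h(x)-h(y))A(x,dy).
$$
By symmetry, $\int h(x)|h(x)-h(y)|\,dm=D(h^2)/2$. It follows that
$$
\pi(|s|h^2)\le\pi(\rho h^2)+\tfrac12\pi(h|f_{\sigma,h}|)+\tfrac14D(h^2).
$$
Therefore $W\le4D(h^2)+2\pi(h|f_{\sigma,h}|)+6\pi(\rho h^2)$. Since $47\times6\le300$, the proof is complete. ∎

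**Proof of Lemma 2.** The function $F$ is non-decreasing and $L$-Lipschitz in its first argument. By antisymmetry, it is non-increasing and $L$-Lipschitz in the second. For bounded $u$, define
$$
\Gamma u(x)=u(x)+\frac1{2L}\Big(f(x)-\frac{u(x)}L-\int F(u(x),u(y))A(x,dy)\Big).
$$
If $u\le v$, then $F(v(x),v(y))\le F(u(x),u(y))+L(v(x)-u(x))$. Hence
$$
\Gamma v-\Gamma u\ge\Big(1-\frac1{2L^2}-\frac12\Big)(v-u)\ge0.
$$
The constant $B=L\sup|f|$ satisfies $\Gamma(-B)\ge-B$ and $\Gamma B\le B$. The iterates $\Gamma^k(-B)$ therefore increase to a bounded measurable function $u$. By dominated convergence, $u$ solves (5).

Integrating (5) against $\pi$, and then against $u\pi$, gives $\pi u=0$ and
$$
\frac1L\|u\|^2+\frac12\int(u(x)-u(y))\,F(u(x),u(y))\,dm=\langle f,u\rangle.\tag{10}
$$
Let $a\ge b$ and $q=a_++b_-$, so that $\max\{|a|,|b|\}\le q\le|a|+|b|$. Whether $F(a,b)$ equals $q$ or $L(a-b)$, we have $q(a-b)\le(a-b)F(a,b)+q^2/(4L)$. Thus
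$$
\big|\,a|a|-b|b|\,\big|\le2q(a-b)\le2(a-b)F(a,b)+\frac{a^2+b^2}L.
$$
The two outer expressions are symmetric in $(a,b)$. Integrating with respect to $m$ and using (10),
$$
D(u|u|)\le4\langle f,u\rangle-\frac4L\|u\|^2+\frac2L\|u\|^2,
$$
which is (6). ∎

**Proof of Lemma 3.** Identify $\mathcal X$ with a Borel subset of $[0,1)$, and divide $[0,1)$ into $p$ equal intervals $I_1,\ldots,I_p$. Let $\Theta_{ij}$, $i\le j$, be independent and uniform on $[-1,1]$. For $x<y$ with $x\in I_i$ and $y\in I_j$, set $\sigma'(x,y)=+1$ if $\Theta_{ij}\le\sigma(x,y)$, and $\sigma'(x,y)=-1$ otherwise. Extend $\sigma'$ by antisymmetry. Every realization is a deterministic direction field, and $\mathbb E\sigma'=\sigma$.

For fixed $x$, the contributions of the different intervals to $f_{\sigma',h}(x)$ are independent. Therefore
$$
\mathbb E\|f_{\sigma',h}-f_{\sigma,h}\|^2\le4\sup h^2\int\sum_{j=1}^pQ(x,I_j)^2\,\pi(dx).
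$$
The integrand is at most $\max_jQ(x,I_j)$, which tends to 0 as $p\to\infty$ because $Q(x,\cdot)$ has no atoms. By dominated convergence, a suitable realization exists for large $p$. ∎

## Appendix B: Optimality of the conductance term

The following is a variance form of the bottleneck bound of Chen et al. (1999). With $M=2$, it gives the lower bound in (7).

**Proposition 3.** *Let $0<\pi(S)<1$, $f=\mathbf 1_S$ and $\Phi_S=m(S\times S^c)/(\pi(S)\pi(S^c))>0$. Every $M$-dominated process satisfies*
$$
\sup_{N\ge1}\frac1N\mathrm{Var}\Big[\sum_{k=1}^Nf(Y_k)\Big]\ge\frac{\mathrm{Var}_\pi(f)}{4M\Phi_S}.
$$

*Proof.* A union bound over the time of exit from $S$ gives
$$
\mathrm{Cov}[f(Y_0),f(Y_k)]=\mathrm{Var}_\pi(f)-\mathbb P(Y_0\in S,Y_k\notin S)\ge(1-kM\Phi_S)\mathrm{Var}_\pi(f).
$$
Take $N=\lceil1/(2M\Phi_S)\rceil$. Each of the $N^2$ covariances in the variance of the sum is then at least $\mathrm{Var}_\pi(f)/2$. ∎

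## Appendix C: No optimal directions for two functions at once

Here $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Let $n\ge3$ and $\varepsilon\in[1/n,1/2]$. Take the grid $\{1,\ldots,n\}^2$, which we call the *core*. Extend each row and each column at both ends by a path of $n$ new vertices, called a *hair*. The resulting graph is a union of $n$ horizontal and $n$ vertical lines, each with $3n$ vertices. The sum of its degrees is $\Sigma=4n(3n-1)$.

Let $\pi(x)=\deg(x)/\Sigma$. With probability $1-\varepsilon$, the proposal is a uniformly chosen neighbour. With probability $\varepsilon$, it is an additional state of target probability zero. Thus $\rho_*=\bar\rho=\varepsilon$, and $m(x,y)=(1-\varepsilon)/\Sigma$ for neighbours. Each hair has probability $a=(2n-1)/\Sigma\asymp1/n$.

Let $f_1$ equal $+1$ on the left hairs, $-1$ on the right hairs and 0 elsewhere. Define $f_2$ in the same way with the bottom and top hairs. Both functions are centred and have variance of order 1.

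**Proposition 4.** *In this example, $\Phi\asymp1/n$. For every direction field $\sigma$, the quantities $v_i=\mathrm{var}(f_i,\sigma)+\|f_i\|^2$ satisfy*
$$
v_1\gtrsim\varepsilon n^2,\qquad v_2\gtrsim\varepsilon n^2,\qquad v_1v_2\gtrsim\varepsilon n^4.
$$

Theorem 1 provides directions with $v_1\lesssim\varepsilon n^2$, so it is sharp throughout this family. Any such directions have $v_2\gtrsim n^2$, an order that the MH algorithm already achieves.

The proof uses the classical fact that the integral of the determinant of two periodic divergence-free planar fields depends only on their means. Other limits on acceleration by a single planar drift appear in Bruè et al. (2022) and Chatterjee (2023).

*Proof. Step 1: conductance.* A single hair shows that $\Phi\lesssim1/n$.

Conversely, assign to each vertex a line through it, and send one unit of flow between each pair of vertices. If their lines are perpendicular, follow these lines through their crossing. Otherwise, split the unit equally among the $n$ perpendicular lines, each used as a connector. An edge then carries $O(n^3)$ units from pairs with an endpoint on its line, and $O(n^4/n)$ units as part of a connector. So the edge boundary of every vertex set $S$ satisfies $|S||S^c|\lesssim n^3|\partial S|$. This gives $\Phi\gtrsim1/n$.

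*Step 2: the Poisson equation.* Any function on the lifted support can be written $U(x,\nu)=g(x)+\nu h(x)$, where $h$ may now have either sign. Skewed detailed balance gives
$$
\mathbb E(U(Z_1)-U(Z_0))^2=\sum_{\text{edges }\{x,y\}}J(x,y)\big[(g(x)-g(y))^2+(h(x)-h(y))^2\big]+4\pi(\kappa h^2),\tag{11}
$$
with $\kappa$ as in Appendix A. On each edge, $J\ge m\gtrsim n^{-2}$. Proposals of the additional state are rejected, so $\kappa\ge\varepsilon/2$.

The left-hand side of (11) equals $2\,\mathbb E[(U\,(I-P)U)(Z_0)]$, where $P$ is the lifted kernel. Hence the kernel of $I-P$ consists of the constants, and $(I-P)U_i=f_i$ has a solution $U_i=g_i+\nu h_i$. The usual martingale decomposition shows that $\mathrm{var}(f_i,\sigma)$ exists and equals $2\langle f_i,g_i\rangle-\|f_i\|^2$. Thus (11) equals $v_i$ for $U=U_i$, and
$$
\sum_{\text{edges}}\big[(g_i(x)-g_i(y))^2+(h_i(x)-h_i(y))^2\big]\lesssim n^2v_i,\qquad\sum_xh_i(x)^2\lesssim\frac{n^2v_i}\varepsilon.\tag{12}
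$$

*Step 3: currents.* Let $b=(J_{+1}-J_{-1})/2$, so that $|b|\le J/2\le4/\Sigma$ on each edge. Define the antisymmetric current
$$
j_i(x,y)=\tfrac12J(x,y)(g_i(x)-g_i(y))-b(x,y)(h_i(x)+h_i(y)).
$$
Averaging the Poisson equation over $\nu$ gives $\sum_yj_i(x,y)=\pi(x)f_i(x)$.

For $x$ in the core, define vectors $w_i(x),\beta(x)\in\mathbb R^2$ with coordinates
$$
w_i^k(x)=\tfrac12\big(j_i(x-e_k,x)+j_i(x,x+e_k)\big),\qquad\beta^k(x)=b(x,x-e_k)-b(x,x+e_k).
$$
Then $w_i=h_i\beta+E_i$. Here $E_i(x)$ is a linear combination, with coefficients $O(n^{-2})$, of increments of $g_i$ and $h_i$ along the edges at $x$. By (12),
$$
\sum_{\rm core}|h_i\beta|^2\lesssim\frac{v_i}{\varepsilon n^2},\qquad\sum_{\rm core}|E_i|^2\lesssim\frac{v_i}{n^2}.\tag{13}
$$
The field $\beta$ is the same for both functions.

*Step 4: the currents cross.* Summing the divergence of $j_1$ over a hair shows that a current $a$ enters the core from each left hair and leaves it through each right hair. No current passes between the core and the other hairs.

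We may therefore glue opposite boundary edges and view $j_1$ as a divergence-free current on the torus $(\mathbb Z/n\mathbb Z)^2$. Its flux is $na$ between any two consecutive columns and zero between any two consecutive rows. So $w_1$ has mean $(a,0)$. Likewise, $w_2$ has mean $(0,a)$.

For $\omega\in(2\pi/n)\{0,\ldots,n-1\}^2$, put $\hat\jmath_i^{\,k}(\omega)=\sum_xj_i(x,x+e_k)e^{-\mathrm i\omega\cdot(x+e_k/2)}$. The divergence condition and the definition of $w_i$ become
$$
\sum_{k=1}^2\sin(\omega_k/2)\,\hat\jmath_i^{\,k}(\omega)=0,\qquad\hat w_i^k(\omega)=\cos(\omega_k/2)\,\hat\jmath_i^{\,k}(\omega).
$$
For $\omega\ne0$, both $\hat w_1(\omega)$ and $\hat w_2(\omega)$ are therefore complex multiples of the same real vector. Only $\omega=0$ contributes to Parseval's identity for the determinant, and
$$
\sum_{\rm core}\det(w_1,w_2)=n^2a^2\asymp1.
$$
On the other hand, $\det(h_1\beta,h_2\beta)=0$ at every vertex. The Cauchy–Schwarz inequality and (13) bound the three remaining terms of the determinant, and give
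$$
1\lesssim\frac{\sqrt{v_1v_2}}{n^2\sqrt\varepsilon}.
$$
This is the product bound. Finally, the mean of $w_i$ has length $a$, so
$$
1\asymp n^2a^2\le\sum_{\rm core}|w_i|^2\lesssim\frac{v_i}{\varepsilon n^2},
$$
which gives the two individual bounds. ∎
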